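# HOW GOOD CAN A TASK CORE BE? THE WORST-CASE PRICE OF NEURON-WISE MODEL MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many data-free merging methods extract an input geometry from each expert's Gram matrix and then merge each output neuron separately. We determine what this design can guarantee for one linear layer of unrestricted width, under worst-case input covariances on the experts' row spaces. For $K$ experts of rank at most $r$, put $t=\min\{K,r\}$. The best approximation factor of any such rule, even a nonlinear randomized one, is $(1+o(1))t/4$. It equals $(1+\sqrt t)^2/4$ whenever $t\ge16$ is a power of four. We construct experts that one merged matrix reproduces with relative squared error below $4/t$, yet on which no such rule improves on the pretrained model in expectation. With $b$ bits of arbitrary advice per neuron, the optimal factor is $\Theta(\max\{1,\min\{K,r,Kr/b\}\})$. We also find the sharp constant in the guarantee for Invariant Task-Core Fusion, and show that its rank normalization can cost a factor of order $r$ with three experts.

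## 1 INTRODUCTION

Model merging turns several fine-tuned experts into one model. When the input covariance of each task is known, RegMean finds the best merged linear layer by least squares (Jin et al., 2023). Data-free methods often keep this solve and substitute a matrix computed from each checkpoint. WUDI, SWUDI, and ACTMat use the Gram matrix of the update (Cheng et al., 2025; Wei et al., 2026; Abdel Hameed et al., 2026).

Anonymous (2027) showed that, in linear regression with unknown labels, a checkpoint is compatible with every normalized positive-definite covariance on the update's row space. Their method, Invariant Task-Core Fusion (ITCF), therefore uses a normalized projector, called a task core. This choice is minimax for comparing a model with one expert. The guarantee for the fused model is weaker. Their Proposition B.1 places it within a factor $r$, the largest core rank, of the best worst-case objective, while their example exhibits a factor of only $10/9$.

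This leaves a natural question: *could a better core, filter, anchor, or solver bring the factor close to one?*

We show that it cannot. All of these choices share one feature: once the Gram matrices are known, each row of the merged matrix is computed from the same row of the experts. Worst-case error depends on whether the errors of different rows align, which a single row cannot detect. The resulting loss is avoidable without task data, since a semidefinite program in the checkpoints attains the optimum.

Our contributions, all for the worst-case response error of one linear layer, are:

- We determine the optimal factor of neuron-wise merging, exactly for infinitely many values of $\min\{K,r\}$ and asymptotically for the rest. The result extends to inputs that must be spread over many directions.
- We improve the ITCF guarantee from $r$ to $(1+\sqrt r)^2/4$, which is attained for infinitely many $r$. Replacing its fit by an unnormalized projector fit gives a bound that is also controlled by $K$.
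- We determine, up to constants, the optimal factor when each neuron receives $b$ advice bits. For a single shared message we give lower and upper bounds that agree in $K$ and $r$, but not in the target factor.

## 2 Related Work

**Checkpoint-derived geometry.** ACTMat and ACE-Merging estimate input covariances from updates under modeling assumptions (Abdel Hameed et al., 2026; Xu et al., 2026). SWUDI studies spectral filters for the resulting normal equation (Wei et al., 2026). The closest work is Anonymous (2027), from which we take the uncertainty class and the objective. To our knowledge, its factor $r$ and its example are the only previous bounds for this objective.

**Limits of merging.** Cao et al. (2026) bound the distortion of every merge from below by the spread of the experts' representations. Guo et al. (2026) prove a gap for methods that ignore data-dependent output curvature. The first obstruction is task conflict and the second is missing information. In our construction the experts are almost perfectly compatible, and the checkpoints suffice to merge them.

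**Projection constants and proof tools.** The number $(1+\sqrt N)/2$ is a classical bound on relative projection constants in $\ell_\infty^N$, with extremal cases given by equiangular tight frames (König et al., 1983; Foucart & Skrzypek, 2017). Analyzing a projection through its reflection, with Hadamard examples, goes back to Sobczyk (1941). We borrow both ideas. Those results concern linear projections, whereas we must handle nonlinear rules that also see Gram matrices and advice. Our advice bounds use the selection-bias argument of Russo & Zou (2016), the Gaussian sign estimator (Plan & Vershynin, 2013), Maurey's sampling argument (Pisier, 1981), and proximal iteration (Rockafellar, 1976).

## 3 How Good Can a Neuron-Wise Merge Be?

### 3.1 The worst-geometry response problem

Let $\Delta_1,\dots,\Delta_K\in\mathbb R^{m\times n}$ be updates of rank at most $r$ to a fixed pretrained matrix $W_0$. Let $Q_i$ be an orthonormal basis of $\operatorname{row}(\Delta_i)$, chosen as a function of $\Delta_i^\top\Delta_i$, and put $P_i=Q_iQ_i^\top$. A merged update $M$ has residuals $R_i=(M-\Delta_i)Q_i$. For unit-trace covariances $C_i$ supported on the row spaces, define

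$$\mathcal J_C(M)=\sum_i\operatorname{tr}[(M-\Delta_i)C_i(M-\Delta_i)^\top],\qquad L(M)=\max_C\mathcal J_C(M)=\sum_i\|R_i\|_2^2.$$

These covariances arise from actual training problems. If $C_i$ is positive definite on the row space and the labels are $(W_0+\Delta_i)x$, unit-step gradient descent on half the squared loss converges from $W_0$ to $W_0+\Delta_i$.

To exclude highly concentrated inputs, fix an integer $1\le p\le r$ and set

$$\|X\|_{(p)}^2=\frac1p\sum_{j\le p}\sigma_j(X)^2,\qquad L_p(M)=\sum_i\|R_i\|_{(p)}^2.$$

When all ranks are at least $p$, this is the maximum of $\mathcal J_C$ under the additional constraints $C_i\preceq P_i/p$. Thus $L_p\le L_1=L$. Write $L_p^\star$ and $L^\star$ for the minima. They depend only on the checkpoints. For example, $L^\star$ is the minimum of $\sum_it_i$ subject to $\left[\begin{smallmatrix}t_iI&R_i^\top\\R_i&I\end{smallmatrix}\right]\succeq0$.

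### 3.2 Neuron-wise rules

**Definition 1** (Neuron-wise rule). A rule is *neuron-wise* if each row of $M$ is a measurable function of its index, the corresponding rows of $\Delta_1,\dots,\Delta_K$, all Gram matrices $\Delta_i^\top\Delta_i$, and a shared random seed.

The class contains every rule $M=\sum_i\Delta_iX_i+X_0$ whose coefficients depend on the Gram matrices. This covers averaging, Task Arithmetic (Ilharco et al., 2023), ACTMat, SWUDI, and ITCF with exact singular subspaces. It also contains DARE (Yu et al., 2024) and WUDI's Adam iteration. We make no claim about methods that mix rows through a joint decomposition, such as TSV-Merge and Iso-C (Gargiulo et al., 2025; Marczak et al., 2025).

A rule has *factor* $\rho\ge1$ for $L_p$ if $\mathbb EL_p(M)\le\rho L_p^\star$ for all $m,n$ and all collections of at most $K$ experts of rank at most $r$.

### 3.3 The exact price

Put

$$\alpha(t)=\frac{(1+\sqrt t)^2}{4}.$$

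**Theorem 1** (Projector fit). *The neuron-wise rule $M_P=(\sum_i\Delta_iP_i)(\sum_iP_i)^\dagger$ has factor $\alpha(\min\{K,r/p\})$ for $L_p$.*

Call $q\ge16$ *admissible* if there is a symmetric $H\in\{\pm1\}^{q\times q}$ with $H^2=qI$ and unit diagonal. Kronecker powers of $2I_4-\mathbf 1\mathbf 1^\top$ give $q=16,64,256,\dots$. Haemers & Xiang (2010) construct symmetric Hadamard matrices with constant diagonal of every order $4u^4$, so these orders are admissible for all integers $u\ge2$.

**Theorem 2** (Compatible experts with no neuron-wise gain). *Let $q$ be admissible, let $q$ divide $K$, and let $r\ge pq$. There is a distribution over $K$ experts with the following properties.*

*(a) Each $\Delta_i^\top\Delta_i$ is a fixed rank-$r$ projector. In particular, $L_p(0)=K$.*

*(b) Every realization has a merge $M^\circ$ with $\|(M^\circ-\Delta_i)P_i\|_2^2=1/\alpha(q)$ for all $i$.*

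*(c) Every neuron-wise rule has $\mathbb EL_p(M)\ge K$.*

The proof gives more than (c). It supplies covariances $C_i\preceq P_i/p$, drawn with the experts and not depending on the rule, for which every rule of finite expected loss $L_p$ satisfies

$$\mathbb E\mathcal J_C(M)=\mathcal J_C(0)+\mathbb E\sum_i\operatorname{tr}(MC_iM^\top).\tag{1}$$

On these inputs the merged response is uncorrelated with the requested one, so any response only adds error.

The construction gives certain neurons two candidate residuals, exchanged by a Hadamard reflection. If all of them choose the first, their errors are orthogonal. If all choose the second, their errors align. Given what one neuron sees, the two candidates have the same distribution. Additional neurons, on which the experts do not conflict, make the Gram matrices uninformative.

**Corollary 1** (Optimal factor). *Let $t=\min\{K,r/p\}$. The best neuron-wise factor for $L_p$ equals $\alpha(t)$ when $t$ is admissible, and is $(1+o(1))t/4$ as $t\to\infty$.*

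Appendices A and B give the proofs. The smallest example has sixteen rank-16 experts in a $112\times96$ layer, with a gap of $6.25$.

## 4 Normalization and Coordination

### 4.1 The sharp guarantee for ITCF

Here $Q_i$ spans the retained core, of rank $r_i\le r$, and $L$ is measured on these cores. We consider ITCF with exact singular subspaces and exact stable ranks, without a sketch-width cap. It sets

$$A=\sum_iP_i/r_i,\qquad M_0=\sum_i\Delta_i,\qquad \Omega(M)=\tau^2\|(M-M_0)A^{\dagger/2}\|_F^2.$$

Its output $M_\tau$ minimizes $\sum_i\|R_i\|_F^2/r_i+\Omega(M)$ over the affine class $\mathcal A$ in which $M-M_0$ is supported on $\operatorname{range}(A)$. If $\lambda_1\ge\dots\ge\lambda_s$ are the positive eigenvalues of $A$, it selects

$$k=\min\{s,\lceil(\operatorname{tr}\sqrt A)^2/\operatorname{tr}A-10^{-4}\rceil\},\qquad \tau=\sqrt{\lambda_k\lambda_{k+1}},\qquad\lambda_{s+1}=0.$$

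**Proposition 1** (Sharp fusion certificate).

*(a) ITCF satisfies $(L+\Omega)(M_\tau)\le\alpha(r)\min_{\mathcal A}(L+\Omega)$. The constant is attained for every admissible $r$.*

*(b) For every $r\ge2$, there are three experts of ranks $1,1,r$ with $L(0)=3$ and $L(M_\tau)\ge8r/25$.*

By Theorem 1, the unnormalized projector fit is within $\alpha(3)<1.87$ of optimal for any three experts. Giving each task unit comparison mass can therefore be arbitrarily costly when ranks differ. Appendix C gives the proof.

### 4.2 How much coordination removes the gap?

Let a coordinator see all experts and the seed. In the *private* model, it sends each neuron its own $b$-bit message. In the *shared* model, it sends one $b$-bit message to all neurons. Let $\rho_{\rm priv}$ and $\rho_{\rm sh}$ be the infimal factors for $L$.

**Theorem 3** (Cost of coordination). *There are absolute constants $c_0,c_1>0$ such that, for all positive integers $K,r,b$,*

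$$c_0\Big(1+\min\Big\{K,r,\frac{Kr}b\Big\}\Big)\le\rho_{\rm priv}\le c_1\Big(1+\min\Big\{K,r,\frac{Kr}b\Big\}\Big),$$

$$c_0\Big(1+\min\Big\{K,r,\sqrt{\frac{Kr^2}b}\Big\}\Big)\le\rho_{\rm sh}\le c_1\Big(1+\min\Big\{K,r,\frac{Kr^2}b\Big\}\Big).$$

*The lower bounds hold even if the coordinator sees the task data. The upper bounds use only checkpoints.*

Fix a sufficiently large constant target factor and let $K,r\to\infty$. The shared message must then have $\Theta(Kr^2)$ bits, the order of the number of entries in $K$ full core covariances. The shared model covers finite-precision trimming thresholds (Yadav et al., 2023) and data-tuned coefficients (Yang et al., 2024). Even one tuned $w$-bit coefficient for each column of each $Q_i$ leaves a factor of order at least $\min\{K,\sqrt{r/w}\}$.

The shared upper bound also identifies a remedy. It still fuses by least squares, but with anisotropic cores chosen jointly from the residuals of all experts. Appendix D gives the proofs.

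## 5 Conclusion

For the worst-case response error of a linear layer, neuron-wise merging loses a factor of about $\min\{K,r\}/4$. The unnormalized projector fit already attains this, so a substantially better guarantee requires coordination across neurons. These are worst-case results, and we do not claim that trained networks approach them. The dependence of shared message length on the target factor remains open between the two bounds of Theorem 3.

## A Proof of the Projector-Fit Bound

Concatenate $Z=[Q_1,\dots,Q_K]$ and $T=[\Delta_1Q_1,\dots,\Delta_KQ_K]$, so that $R=[R_1,\dots,R_K]=MZ-T$. Call a matrix of this form *feasible*. We also write $L_p(R)=\sum_i\|R_i\|_{(p)}^2$ for any matrix with this block structure.

The quantity $p\|X\|_{(p)}^2$ is the maximum of $\|PX\|_F^2$ over orthogonal projectors $P$ of rank at most $p$. Hence $\sqrt{L_p}$ is a norm, and

$$\|R_i\|_{(p)}^2\le\|R\|_{(p)}^2\le L_p(R),\qquad \|R\|_F^2/r\le L_p(R)\le\|R\|_F^2/p.\tag{2}$$

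**Proof of Theorem 1.** Let $\Gamma$ be the orthogonal projector onto $\ker Z$. Since $M_PZ=T(I-\Gamma)$, the residual of $M_P$ is $-T\Gamma$. This equals $R\Gamma$ for every feasible $R$.

Take $R$ optimal for $L_p$, and put $R'=R(2\Gamma-I)$. The matrix $2\Gamma-I$ is orthogonal, so $R'$ and $R$ have the same singular values. By (2),

$$L_p(R')\le K\|R\|_{(p)}^2\le KL_p^\star,\qquad L_p(R')\le\|R\|_F^2/p\le(r/p)L_p^\star.$$

The triangle inequality applied to $R\Gamma=(R+R')/2$ completes the proof. □

## B Proof of the Lower Bound

### B.1 The subspaces

First take $K=q$. Let $H=(h_{ij})$ witness admissibility, and put

$$S=\frac H{\sqrt q},\qquad\Pi_\pm=\frac{I\pm S}2,\qquad D_\ell=\operatorname{diag}(h_{\ell1},\dots,h_{\ell q}),\qquad\beta=\frac{1+\sqrt q}2.$$

The projector $\Pi_-$ has rank $d=(q-\sqrt q)/2$ and constant diagonal $d/q$. Choose $F=[f_1,\dots,f_q]\in\mathbb R^{d\times q}$ with $F^\top F=(q/d)\Pi_-$. Then $FF^\top=(q/d)I$, each $f_i$ is a unit vector, and

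$$|\langle f_i,f_a\rangle|=(\sqrt q-1)^{-1}<1\qquad(i\ne a).$$

The input space is $\mathbb R^d\otimes\mathbb R^r$, and $Q_i=f_i\otimes I_r$.

The *response table* of a neuron is the $q\times r$ matrix whose $i$th row is that neuron's row of $MQ_i$. Its *request table* is defined in the same way from $\Delta_iQ_i$. Reshaping a row of $M$ into $X\in\mathbb R^{d\times r}$ gives the response table $F^\top X$. The possible response tables are therefore exactly the matrices $Y$ with $Y=\Pi_-Y$.

### B.2 The experts

Draw $V$ from Haar measure on $O(r)$. Split its first $pq$ rows into blocks $V_1,\dots,V_p\in\mathbb R^{q\times r}$, and let $v_{ca}^\top$ be row $a$ of $V_c$. We specify $\Delta_iQ_i$ and let $\Delta_i$ vanish on $\operatorname{range}(Q_i)^\perp$.

**Active neurons.** For $c\le p$ and $\ell\le q$, neuron $(c,\ell)$ has request table

$$\beta^{-1}\Pi_+D_\ell V_c.\tag{3}$$

We have $e_i^\top SD_\ell=e_\ell^\top SD_i$, and $h_{ii}=1$ gives $e_i^\top D_\ell=\sqrt q\,e_\ell^\top SD_ie_ie_i^\top$. Stacking over $\ell$, block $c$ of $\Delta_iQ_i$ is therefore

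$$\frac1{2\beta}SD_i(I+\sqrt q\,e_ie_i^\top)V_c.\tag{4}$$

Its Gram matrix is $v_{ci}v_{ci}^\top+(2\beta)^{-2}\sum_{a\ne i}v_{ca}v_{ca}^\top$.

**Balancing neurons.** Define $\kappa>0$ by

$$\kappa^2\big(1-(\sqrt q-1)^{-2}\big)=1-(2\beta)^{-2}.$$

For each $(c,a)$, append to $\Delta_iQ_i$ the $d$ rows $\kappa(I-f_af_a^\top)f_iv_{ca}^\top$. Their Gram matrix is zero if $a=i$, and is $(1-(2\beta)^{-2})v_{ca}v_{ca}^\top$ otherwise. For each remaining row $w^\top$ of $V$, append $f_iw^\top$, whose Gram matrix is $ww^\top$.

All these Gram matrices sum to $V^\top V=I$. Thus $\Delta_i^\top\Delta_i=P_i$, proving Theorem 2(a).

### B.3 A good merge

On the balancing neurons, let $M^\circ$ have the blocks $\kappa(I-f_af_a^\top)\otimes v_{ca}^\top$ and $I_d\otimes w^\top$. These match every expert exactly.

On neuron $(c,\ell)$, choose the response table $\beta^{-1}\Pi_-D_\ell V_c$. Subtracting (3) leaves $-\beta^{-1}SD_\ell V_c$. The residual of expert $i$ is thus the stack of the blocks $-\beta^{-1}SD_iV_c$. Its nonzero rows are orthogonal and have length $1/\beta$. Since $\beta^2=\alpha(q)$, this proves (b).

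For $K=gq$, use $g$ independent copies $V^\gamma$ on orthogonal input spaces, with the same output neurons. Parts (a) and (b) hold group by group. Each neuron now has one table per group.

### B.4 What one neuron sees

Fix $\ell$. Let $\mathcal F_\ell$ be generated by the seed and all the tables $\Pi_+D_\ell V_c^\gamma$, over $c$ and $\gamma$. The Gram matrices are constant, so the response tables $Y^{\gamma c\ell}$ of a neuron-wise rule are $\mathcal F_\ell$-measurable. Define

$$X_\ell=\sum_{\gamma,c}\langle Y^{\gamma c\ell},D_\ell V_c^\gamma\rangle=\sum_{\gamma,c}\langle Y^{\gamma c\ell},\Pi_-D_\ell V_c^\gamma\rangle,\qquad N_\ell=\sum_{\gamma,c}\|Y^{\gamma c\ell}\|_F^2.$$

Let $E_\pm$ be orthonormal bases of the ranges of $\Pi_\pm$. Replacing each block $V_c$ by the rows of $E_+^\top D_\ell V_c$ and $E_-^\top D_\ell V_c$ multiplies $V$ on the left by a fixed orthogonal matrix. The result is again Haar, and $\mathcal F_\ell$ reveals exactly its plus rows. The number of other rows is

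$$r'=r-p(q-d)\ge rd/q\ge3r/8.$$

Conditionally, they form a uniformly random orthonormal basis of the complement of the plus rows. Hence, given $\mathcal F_\ell$,

$$X_\ell=\sum_\gamma\langle U_\gamma,O_\gamma\rangle,\qquad\sum_\gamma\|U_\gamma\|_F^2\le N_\ell,\tag{5}$$

where the $U_\gamma$ are fixed and the $O_\gamma$ are independent Haar matrices in $O(r')$.

**Proof of Theorem 2(c).** We may assume $\mathbb EL_p(M)<\infty$. The response tables are then square-integrable, so (5) gives $\mathbb EX_\ell=0$. Within each group, put

$$C_i=\frac1p\sum_cQ_iv_{ci}v_{ci}^\top Q_i^\top.$$

This matrix has unit trace and satisfies $C_i\preceq P_i/p$. By (4), the vector $u_{ci}=\Delta_iQ_iv_{ci}$ has entry $h_{\ell i}/\sqrt q$ at neuron $(c,\ell)$ and vanishes elsewhere. Summing over all $K$ experts,

$$X:=\frac1p\sum_{i,c}u_{ci}^\top MQ_iv_{ci}=\frac1{p\sqrt q}\sum_\ell X_\ell.\tag{6}$$

Expanding the square gives $\mathcal J_C(M)=K-2X+\sum_i\operatorname{tr}(MC_iM^\top)$. Since $\mathbb EX=0$, equation (1) follows. Finally, $L_p\ge\mathcal J_C$. □

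**Proof of Corollary 1.** Apply Theorem 2 with $q$ experts, where $q\le t$ is the largest admissible order. A rule of factor $\rho$ satisfies $q\le\mathbb EL_p(M)\le\rho q/\alpha(q)$, so $\rho\ge\alpha(q)$. The orders $4u^4$ show that $q/t\to1$. Theorem 1 gives the matching upper bound. □

**Tied singular values are inessential.** Append to each $\Delta_iQ_i$ a fixed diagonal block with distinct entries in $(0,\epsilon]$. The nonzero singular values become distinct, and the Gram matrices remain constant. The proof of (c) still applies to the original rows, and the error in (b) grows by at most $\epsilon^2$.

## C Proof of the Sharp Fusion Certificate

**Part (a).** Map $M$ to the tuple $x$ with $x_0=\tau(M-M_0)A^{\dagger/2}$ and $x_i=R_i$. Define two norms by

$$|x|^2=\|x_0\|_F^2+\sum_i\|x_i\|_F^2/r_i,\qquad\|x\|^2=\|x_0\|_F^2+\sum_i\|x_i\|_2^2.$$

The first is Euclidean, and $|x|\le\|x\|\le\sqrt r\,|x|$. ITCF selects the point $x^\tau$ of least Euclidean norm in the affine image of $\mathcal A$. For any $x$ in that image, Pythagoras gives $|2x^\tau-x|=|x|$. Therefore

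$$2\|x^\tau\|\le\|x\|+\|2x^\tau-x\|\le(1+\sqrt r)\|x\|.$$

For sharpness, use Theorem 2 with $K=r=q$ and $p=1$. Every stable rank is $r$, so no core is truncated. The operator $A=(FF^\top\otimes I)/r$ is a multiple of the identity, so $\tau=0$ and $\mathcal A$ contains every matrix. ITCF is neuron-wise, and hence some realization has $L(M_\tau)\ge K\ge\alpha(r)L^\star$.

**Part (b).** In $\mathbb R^{r+1}$, let $x_\pm=\cos\theta\,e_1\pm\sin\theta\,e_2$ with $\sin\theta=(2r)^{-1/2}$. Take

$$\Delta_1=e_1x_+^\top,\qquad\Delta_2=-e_1x_-^\top,\qquad\Delta_3=I-e_1e_1^\top.$$

No core is truncated, $L(0)=3$, and

$$A=\operatorname{diag}(2-1/r,\ 2/r,\ 1/r,\dots,1/r).$$

Since $(\operatorname{tr}\sqrt A)^2/\operatorname{tr}A\ge(\sqrt{3/2}+\sqrt2)^2/3>2.3$, we have $k\ge3$ and $\tau\le1/r$.

The unregularized fit $(\sum_i\Delta_i/r_i)A^{-1}$ has $(1,2)$ entry $\sqrt{r/2}$, and the same entry of $M_0$ is positive. By the normal equation, column 2 of $M_\tau$ is a convex combination of the corresponding columns of these two matrices. The weight on the fit is $\lambda_2^2/(\lambda_2^2+\tau^2)\ge4/5$. Testing expert 3 on $e_2$ gives

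$$L(M_\tau)\ge(M_\tau)_{12}^2\ge8r/25.\qquad\square$$

## D Proofs of the Coordination Bounds

### D.1 Lower bounds

We include a short proof of a standard estimate.

**Lemma 1** (Linear forms on the orthogonal group). *For Haar $O\in O(n)$ and fixed $U$, we have $\mathbb Ee^{\langle U,O\rangle}\le e^{3\|U\|_F^2/(2n)}$.*

*Proof.* A standard Gaussian $n\times n$ matrix has polar decomposition $G=O|G|$, with $O$ Haar and independent of $|G|$. By invariance, $\mathbb E[G\mid O]=aO$, where $a=\mathbb E\operatorname{tr}|G|/n$. We have $\mathbb E\operatorname{tr}|G|^2=n^2$ and $\mathbb E\operatorname{tr}|G|^4=n^2(2n+1)\le3n^3$. Hölder's inequality gives $n^2\le(an)^{2/3}(3n^3)^{1/3}$, so $a^2\ge n/3$. By Jensen's inequality,

$$\mathbb Ee^{\langle U,O\rangle}\le\mathbb Ee^{\langle U,G\rangle/a}=e^{\|U\|_F^2/(2a^2)}.\qquad\square$$

**Lemma 2** (Short messages). *In the construction of Appendix B, suppose that for each $\ell$ the neurons $(1,\ell),\dots,(p,\ell)$ receive one common $b$-bit message, which may depend on anything. If $\delta=4\sqrt{bq/(pKr)}\le1$, then*

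$$\mathbb EL_p(M)\ge K\Big(\frac{1-\delta}{1+\delta}\Big)^2.$$

*Proof.* Write $\mathbb EL_p(M)=Kx^2$ with $0\le x<\infty$. For each fixed value of the message, the response tables are $\mathcal F_\ell$-measurable. For those tables and any $\theta>0$, equation (5), Lemma 1, and $r'\ge3r/8$ give

$$\mathbb E\exp(\theta X_\ell-4\theta^2N_\ell/r)\le1.$$

The exponential at the actual message is at most the sum over all $2^b$ values. Jensen's inequality therefore gives

$$\theta\,\mathbb EX_\ell\le b+4\theta^2\,\mathbb EN_\ell/r.\tag{7}$$

There are $pq$ active neurons, so

$$\sum_\ell\mathbb EN_\ell\le pq\,\mathbb E\sum_i\|MQ_i\|_{(p)}^2\le pqK(1+x)^2.$$

Sum (7) over $\ell$, optimize $\theta$, and use (6). This yields $\mathbb EX\le K\delta(1+x)$.

On the other hand, Cauchy–Schwarz gives

$$K-X=-\frac1p\sum_{i,c}u_{ci}^\top R_iv_{ci}\le\sqrt{KL_p(M)}.$$

Thus $\mathbb EX\ge K(1-x)$, and $1-x\le\delta(1+x)$ proves the claim. □

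To deduce the lower bounds in Theorem 3, use $K'=q\lfloor K/q\rfloor\ge K/2$ experts with the following parameters.

- For private messages, take $p=1$, and let $q$ be the largest power of four not exceeding $\min\{K,r,Kr/(288b)\}$.
- For a shared message, let $q$ be the largest power of four not exceeding $\min\{K,r,\sqrt{Kr^2/b}/24\}$, and take $p=\lfloor r/q\rfloor\ge r/(2q)$.

If the relevant minimum is below 16, the bound $\rho\ge1$ suffices. Otherwise $\delta\le1/3$, so $\mathbb EL(M)\ge K'/4$. Theorem 2(b) gives $L^\star\le K'/\alpha(q)$, and hence $\rho\ge q/16$. □

### D.2 Upper bound for private messages

If $b<2r$, then $Kr/b>K/2$ and Theorem 1 suffices. Otherwise put $k=b-r\ge b/2$. The coordinator will send each neuron a noisy description of its row of a good residual.

**The target.** Let $\widehat R$ minimize $L(R)+\|R\|_F^2/r$ over feasible residuals. By (2), $L(\widehat R)\le2L^\star$ and $\|\widehat R\|_F^2\le2rL^\star$.

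Decompose row $\ell$ orthogonally as $y_\ell+z_\ell$, where $y_\ell$ is row $\ell$ of $\widehat R\Gamma=-T\Gamma$. The neuron already knows $y_\ell$. Replacing the row by $y_\ell$ preserves feasibility, raises $L$ by at most $\|y_\ell\|^2$, and lowers the Frobenius term by $\|z_\ell\|^2/r$. Optimality therefore gives $\|z_\ell\|\le\sqrt r\,\|y_\ell\|$.

**The message.** Using $r$ bits, send $j_\ell=\lceil\|z_\ell\|/\|y_\ell\|\rceil$, or zero if $y_\ell=0$. The number $a_\ell=j_\ell\|y_\ell\|$ satisfies $\|z_\ell\|\le a_\ell\le\sqrt2\,\|y_\ell+z_\ell\|$. Each squared row norm of $\widehat R$ is at most $L(\widehat R)$, so

$$\max_\ell a_\ell^2\le4L^\star,\qquad\sum_\ell a_\ell^2\le4rL^\star.\tag{8}$$

Append one coordinate to $z_\ell$ to obtain $a_\ell w_\ell$, with $w_\ell$ a unit vector. The seed supplies independent standard Gaussian vectors $g_{\ell1},\dots,g_{\ell k}$. Send the $k$ signs of their inner products with $w_\ell$.

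**Decoding.** The neuron forms

$$\widehat w_\ell=\frac{\sqrt{\pi/2}}k\sum_{j\le k}\operatorname{sign}\langle g_{\ell j},w_\ell\rangle\,g_{\ell j}.$$

It drops the last coordinate of $a_\ell\widehat w_\ell$, multiplies by $I-\Gamma$, and adds $y_\ell$. The result is a feasible residual row, from which it recovers its row of $M=(R+T)Z^\dagger$.

**Error.** Put $\sigma^2=\pi/(2k)$. Orthogonally to $w_\ell$, the vector $\widehat w_\ell$ is an isotropic Gaussian of variance $\sigma^2$. Its component along $w_\ell$ has mean one and variance at most $\sigma^2$. Adding and subtracting an independent Gaussian along $w_\ell$ gives

$$\widehat w_\ell=w_\ell+\sigma\zeta_\ell+\eta_\ell w_\ell,\qquad\mathbb E\eta_\ell^2\le2\sigma^2,$$

where the $\zeta_\ell$ are independent standard Gaussian vectors. The decoded residual is therefore

$$\widehat R+\sigma\operatorname{diag}(a)\,G(I-\Gamma)+\operatorname{diag}(\eta)\,\widehat R(I-\Gamma),$$

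with $G$ standard Gaussian. The last term has expected squared Frobenius norm at most $4r\sigma^2L^\star$.

For the middle term we use the Chevet–Gordon inequality (Halko et al., 2011, Proposition 10.1): for fixed $U,W$,

$$\mathbb E\|UGW\|_2\le\|U\|_2\|W\|_F+\|U\|_F\|W\|_2.$$

The Gaussian Poincaré inequality bounds the variance of this norm by $\|U\|_2^2\|W\|_2^2$. Each column block of $I-\Gamma$ is a contraction with at most $r$ columns. By (8), each block of the middle term thus has expected squared spectral norm at most $20r\sigma^2L^\star$. Altogether,

$$\mathbb EL(M)\le3(2+24Kr\sigma^2)L^\star\le(6+72\pi Kr/b)L^\star.$$

Choosing the better of this guarantee and Theorem 1 proves the private upper bound. □

### D.3 Upper bound for a shared message

**Lemma 3** (Coding a core). *For each integer $k\ge1$, there is a set of at most $9^{rk}$ unit-trace positive semidefinite $r\times r$ matrices that approximates every such matrix within squared Frobenius distance $16/k$.*

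*Proof.* Take a $1$-net $\mathcal N$ of the unit sphere with at most $3^r$ points. Every unit vector has inner product at least $1/2$ with some net point, so $2\operatorname{conv}\mathcal N$ contains the unit ball. By the spectral theorem, every core is then a convex combination of the matrices $4uw^\top$ with $u,w\in\mathcal N$. An average of $k$ independent samples from this combination has expected squared error at most $16/k$. Project all possible averages onto the convex set of cores, which cannot increase the error. □

If $b<512Kr$, then $Kr^2/b>r/512$ and Theorem 1 suffices. Otherwise let $s=4^J$ be the largest power of four with $512Krs\le b$. For $0\le j\le J$, set

$$\mu_j=s4^{-j},\qquad k_j=64s2^{-j}.$$

**The message.** Start from $R^{(-1)}=0$, which need not be feasible. At stage $j$, the coordinator computes the feasible minimizer $\widehat R^{(j)}$ of

$$\|R-R^{(j-1)}\|_F^2+\mu_jL(R).\tag{9}$$

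This objective is the maximum, over unit-trace positive semidefinite $C_i$, of

$$\|R-R^{(j-1)}\|_F^2+\mu_j\sum_i\operatorname{tr}(R_iC_iR_i^\top).\tag{10}$$

Expression (10) is strongly convex in $R$ and affine in $C$ on a compact convex set, so it has a saddle point. Thus $\widehat R^{(j)}$ minimizes (10) for some cores $C_i$.

The coordinator sends their approximations $C_i'$ from Lemma 3 with $k=k_j$. It defines $R^{(j)}$ as the feasible minimizer of (10) with $C_i'$ in place of $C_i$. The total message length is at most $\sum_j4Krk_j\le512Krs$.

**Decoding.** Both (10) and the feasible set separate over rows. Each neuron therefore computes its rows of $R^{(0)},\dots,R^{(J)}$ from the message, and outputs its row of $(R^{(J)}+T)Z^\dagger$.

**Error.** Put $E=R^{(j)}-\widehat R^{(j)}$. Subtracting the two first-order conditions in the direction $E$ gives

$$\|E\|_F^2+\mu_j\sum_i\langle E_iC_i',E_i\rangle=\mu_j\sum_i\langle\widehat R_i^{(j)}(C_i-C_i'),E_i\rangle.$$

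The second term is nonnegative, so Cauchy–Schwarz yields

$$\|R^{(j)}-\widehat R^{(j)}\|_F^2\le\frac{16\mu_j^2}{k_j}L(\widehat R^{(j)}).\tag{11}$$

Using $\widehat R^{(j)}$ as a competitor in (9) at stage $j+1$,

$$L(\widehat R^{(j+1)})\le\Big(1+\frac{16\mu_j^2}{k_j\mu_{j+1}}\Big)L(\widehat R^{(j)})=(1+2^{-j})L(\widehat R^{(j)}).$$

At stage zero, comparison with an optimal residual and (2) give $L(\widehat R^{(0)})\le(1+r/s)L^\star$. At stage $J$ we have $\mu_J=1$ and $k_J\ge64$, so (11) and the triangle inequality give $L(R^{(J)})\le\frac94L(\widehat R^{(J)})$. Since $\prod_{j\ge0}(1+2^{-j})\le e^2$,

$$L(R^{(J)})\le17(1+r/s)L^\star\le17(1+2048Kr^2/b)L^\star.$$

Choosing the better of this guarantee and Theorem 1 completes the proof of Theorem 3. □
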